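# A projection proof of the positive-real stability theorem for switched linear differential systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mayo-Maldonado, Rapisarda and Rocha considered switching, under their standard gluing conditions, between two modes described by Hurwitz polynomial matrices $R_1$ and $R_2$. They proved that if $R_2R_1^{-1}$ is strictly proper and strictly positive-real, then a storage function and its remainder modulo $R_2$ form a multiple Lyapunov function. We give a short proof of the full multivariable theorem. We write the storage function as a squared norm and show, by computing a limit at infinity, that reduction modulo $R_2$ is an orthogonal projection. Under the same assumptions we obtain the exact loss at a switch, and convergence to zero without a dwell time.

**Index Terms:** switched systems; behaviours; positive-realness; quadratic differential forms; orthogonal projection.

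## I. Introduction

A switched system is usually given as a family of first-order equations on one state space. Physical models often come in another form, with equations of higher order and a number of states that changes at each switch. Shorting a capacitor, for example, removes a state. The framework of Mayo-Maldonado, Rapisarda and Rocha [1] treats such models directly. Each mode is the kernel of a polynomial differential operator, and *gluing conditions* link the pieces of a trajectory.

Two sufficient conditions for stability are given in [1]. One is an LMI test whose proof takes a paragraph, and we do not revisit it. Our subject is the deeper one, Theorem 4 of [1] (we follow the numbering of the arXiv version). It concerns two Hurwitz modes with standard gluing conditions, and constructs a multiple Lyapunov function when $R_2R_1^{-1}$ is strictly proper and strictly positive-real. See [2] for earlier work with one variable, and [3] for later results on larger banks of modes.

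The difficulty is to show that the Lyapunov function does not increase when the system passes to the mode of lower order. The proof in [1], the only multivariable one known to us, does this through three lemmas:

- a Schur complement argument characterises the block structure that the coefficient matrix must have (Lemma 2);
- $R_2$ is expressed in terms of these blocks (Lemma 3);
- column reduction and an adapted basis show that the orders of the modes differ by the number of variables, so that a certain matrix can be cancelled (Lemma 4).

Our proof uses no block partition, column reduction or count of orders. We factor the storage function as $F(\zeta)^\top F(\eta)$ and show in a few lines that $F \bmod R_2=PF$ for a constant orthogonal projector $P$. The required inequality is then $|Pv|\le |v|$. Apart from basic facts on linear differential equations and state maps, we quote only polynomial spectral factorisation.

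The closest ideas come from the work on switched passive networks by Gerritsen, van der Schaft and Heemels [4] and by Çamlıbel, Heemels, van der Schaft and Schumacher [5]. There the modes share a state space, and state jumps are projections in the energy metric. That picture guides our argument, although we use none of those results. Our identity $R_2=B^\top F$ is a polynomial form of the Kalman–Yakubovich–Popov relation between the input and output matrices. It corresponds to Lemma 3 of [1], which rests on [6], and we derive it directly. The treatment of the individual modes follows Proposition 2 of [1] and the calculus of [7]. Our contribution is Lemma 1 below and the resulting short treatment of the switching instants.

Section II describes the systems, and Section III states the results. Appendix I contains notation and background, and Appendix II the proofs.

## II. Standard Switched Linear Differential Systems

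### A. Basic definitions

Write $\partial:=\frac{d}{dt}$. Let $R_1,R_2\in\mathbb R^{m\times m}[\xi]$ be nonsingular, with $R_2R_1^{-1}$ strictly proper. The *modes* are $\mathfrak B_i:=\ker R_i(\partial)$, and their orders are $n_i:=\deg\det R_i$.

If $fR_2^{-1}$ is strictly proper, so is $fR_1^{-1}=(fR_2^{-1})(R_2R_1^{-1})$. Hence a minimal state map $X_2$ for $\mathfrak B_2$ (see App. I-B) extends to a minimal state map $X_1=\operatorname{col}(X_2,X_1')$ for $\mathfrak B_1$. Also, $X_1' \bmod R_2=\Pi X_2$ for a constant matrix $\Pi$.

**Definition 1** ([1]). A *switching signal* is a right-continuous function $s:\mathbb R\to\{1,2\}$ with finitely many jumps in each bounded interval. A function $w$ is a trajectory of the *standard switched linear differential system* (SLDS) $\Sigma$ if, for some switching signal $s$, the following hold. On each interval where $s=i$, $w$ agrees with an element of $\mathfrak B_i$. At each switching instant $t$,

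$$
\begin{aligned}
X_2(\partial)w(t^+)&=X_2(\partial)w(t^-) &&\text{for a switch } 1\to2,\\
X_1(\partial)w(t^+)&=\operatorname{col}(X_2,\Pi X_2)(\partial)w(t^-) &&\text{for a switch } 2\to1.
\end{aligned}
$$

The operators $\Pi X_2(\partial)$ and $X_1'(\partial)$ agree on $\mathfrak B_2$. Both gluing conditions therefore say that *the state of the mode being entered is continuous*:

$$
X_\ell(\partial)w(t^+)=X_\ell(\partial)w(t^-)\qquad\text{at a switch into mode }\ell. \tag{1}
$$

### B. Multiple Lyapunov functions

We write $Q_\Psi$ for the quadratic differential form induced by $\Psi(\zeta,\eta)$; see App. I-C.

**Definition 2** ([1]). The pair $\{\Psi_1,\Psi_2\}$ induces a *multiple Lyapunov function* (MLF) for $\Sigma$ if:

1. $Q_{\Psi_i}(w)\ge0$ for all $w\in\mathfrak B_i$, $i=1,2$;
2. $\frac{d}{dt}Q_{\Psi_i}(w)\le0$ for all $w\in\mathfrak B_i$, $i=1,2$, and this derivative vanishes identically only for $w=0$;
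3. $Q_{\Psi_\ell}(w)(t^+)\le Q_{\Psi_k}(w)(t^-)$ whenever a trajectory $w$ of $\Sigma$ switches from mode $k$ to mode $\ell$ at time $t$.

## III. Positive-Realness and Orthogonal Projection

As in [1], a square rational matrix $G$ is *strictly positive-real* if it is analytic in the closed right half-plane and $G(j\omega)+G(j\omega)^*>0$ for all $\omega\in\mathbb R$.

We begin with the observation on which the proof rests.

**Lemma 1.** *Let $R_1,R_2\in\mathbb R^{m\times m}[\xi]$ be nonsingular. Let $F$ be a real polynomial matrix with $FR_1^{-1}$ strictly proper, and put $B:=\lim_{\xi\to\infty}\xi F(\xi)R_1(\xi)^{-1}$. If $R_2=B^\top F$, then $B$ has full column rank and*

$$
F \bmod R_2=PF,\qquad\text{where } P:=I-B(B^\top B)^{-1}B^\top
$$

*is the orthogonal projector onto $\ker B^\top$.*

*Proof:* Given in Appendix II.

We can now state Theorem 4 of [1].

**Theorem 1.** *Let $\Sigma$ be a standard SLDS with $R_1$ and $R_2$ Hurwitz, and with $R_2R_1^{-1}$ strictly proper and strictly positive-real. Put*

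$$\Phi(\zeta,\eta):=R_1(\zeta)^\top R_2(\eta)+R_2(\zeta)^\top R_1(\eta).$$

*There is a real polynomial matrix $Q$ such that*

- *$\Phi(-\xi,\xi)=Q(-\xi)^\top Q(\xi)$;*
- *$\operatorname{rank}\operatorname{col}(R_1(\lambda),Q(\lambda))=m$ for all $\lambda\in\mathbb C$;*
- *$QR_1^{-1}$ is strictly proper.*

*For every such $Q$,*

$$
\Psi_1(\zeta,\eta):=\frac{\Phi(\zeta,\eta)-Q(\zeta)^\top Q(\eta)}{\zeta+\eta} \tag{2}
$$

*is an $R_1$-canonical polynomial matrix. With $\Psi_2:=\Psi_1 \bmod R_2$, the pair $\{\Psi_1,\Psi_2\}$ induces a MLF for $\Sigma$.*

*Proof:* Given in Appendix II.

The projector also determines how much is lost at a switch.

**Corollary 1.** *Under the assumptions of Theorem 1, $H:=\lim_{\xi\to\infty}\xi^{-1}R_1(\xi)R_2(\xi)^{-1}$ exists and is symmetric positive definite. Moreover, $n_1-n_2=m$ and*

$$
\Psi_1(\zeta,\eta)=\Psi_2(\zeta,\eta)+R_2(\zeta)^\top HR_2(\eta). \tag{3}
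$$

*At a switch $1\to2$ at time $t$, the MLF drops by $y^\top Hy$, where $y=R_2(\partial)w(t^-)$. At a switch $2\to1$ it is unchanged.*

*Proof:* Given in Appendix II.

**Remark 1.** The equality $n_1-n_2=m$ is Lemma 4 of [1]. There it is a step towards the theorem, whereas here it is a by-product. Formula (3) is the storage-function counterpart of a classical step in network synthesis, the removal of the pole at infinity of a positive-real matrix [8].

**Example 1.** Connect a unit capacitor in parallel with a branch consisting of a unit inductor and a unit resistor in series, and let $w$ be the inductor current. The port voltage is $R_2(\partial)w$ and the port current is $R_1(\partial)w$, where

$$R_2=\xi+1,\qquad R_1=\xi^2+\xi+1.$$

The port is open in mode 1 and shorted in mode 2. Here $\Phi(-\xi,\xi)=2$, and $Q=\sqrt2$ gives $\Psi_1=1+(\zeta+1)(\eta+1)$. Thus $\Psi_1=F(\zeta)^\top F(\eta)$ with

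$$F=\operatorname{col}(1,\xi+1),\qquad B=\operatorname{col}(0,1),\qquad P=\operatorname{diag}(1,0),$$

and $\Psi_2=1$. The projection discharges the capacitor and preserves the inductor current. ∎

In this example $\frac{d}{dt}Q_{\Psi_1}(w)=-2w^2$, which is only semidefinite as a function of the state of mode 1. Definition 2 permits this, and Definition 1 permits ever faster switching. For this reason we give a separate argument for convergence. It is not needed for Theorem 1.

**Proposition 1.** *Under the assumptions of Theorem 1, every trajectory of $\Sigma$ tends to zero as $t\to\infty$.*

*Proof:* Given in Appendix II.

## IV. Conclusions

For a standard SLDS with Hurwitz modes and $R_2R_1^{-1}$ strictly proper and strictly positive-real, reduction modulo $R_2$ acts on a square root of the storage function as an orthogonal projection. This explains why the gluing conditions of [1] cannot increase the stored energy, and it replaces the structural analysis in the original proof.

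## Appendix I. Background Material

### A. Notation and behaviours

We write $\operatorname{col}(M,N)$ for $M$ stacked over $N$, $M^*$ for the conjugate transpose, and $|\cdot|$ for the Euclidean norm. A rational matrix is *strictly proper* if it tends to zero at infinity.

For nonsingular $R\in\mathbb R^{m\times m}[\xi]$, the space $\ker R(\partial)$ of smooth solutions of $R(\partial)w=0$ is finite-dimensional. Its elements are sums of polynomials times exponentials, whose exponents are roots of $\det R$ [9]. The matrix $R$ is *Hurwitz* if all these roots have negative real part. All solutions and their derivatives then decay exponentially.

### B. Canonical representatives and state maps

For a polynomial matrix $F$ with $m$ columns, let $N$ be the polynomial part of $FR^{-1}$, and define $F\bmod R:=F-NR$. This operation is $\mathbb R$-linear, and $F(\partial)$ agrees with $(F\bmod R)(\partial)$ on $\ker R(\partial)$.

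The polynomial rows $f$ with $fR^{-1}$ strictly proper form a real vector space of dimension $n=\deg\det R$. A matrix $X$ whose rows are a basis of this space is a *minimal state map*. The map $w\mapsto X(\partial)w(0)$ is a bijection from $\ker R(\partial)$ onto $\mathbb R^n$ [10].

Since $\xi XR^{-1}$ is proper, $\xi X=AX+ER$ for constant matrices $A$ and $E$. If $R$ is Hurwitz, then all solutions of $\dot x=Ax$ decay, so $A$ is Hurwitz.

### C. Quadratic differential forms

A matrix $\Psi(\zeta,\eta)=\sum\Psi_{hk}\zeta^h\eta^k$ is *symmetric* if $\Psi(\zeta,\eta)=\Psi(\eta,\zeta)^\top$. It induces the form $Q_\Psi(w):=\sum(\partial^hw)^\top\Psi_{hk}\,\partial^kw$. By the product rule, $(\zeta+\eta)\Psi$ induces $\frac{d}{dt}Q_\Psi$.

For $\Psi=M(\zeta)^\top N(\eta)$, define

$$\Psi\bmod R:=(M\bmod R)(\zeta)^\top(N\bmod R)(\eta).$$

This is linear reduction in each variable in turn, so it does not depend on the factorisation. The forms induced by $\Psi$ and $\Psi\bmod R$ agree on $\ker R(\partial)$.

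We call $\Psi$ *$R$-canonical* if $\Psi=\Psi\bmod R$. Equivalently, $\Psi=X(\zeta)^\top KX(\eta)$ for a constant matrix $K$, which is symmetric if $\Psi$ is. See [7].

### D. Spectral factorisation

We use the following classical theorem [11]. *If $Z\in\mathbb R^{m\times m}[\xi]$ satisfies $Z(-\xi)^\top=Z(\xi)$ and $Z(j\omega)>0$ for all $\omega\in\mathbb R$, then $Z(\xi)=S(-\xi)^\top S(\xi)$ for a Hurwitz $S\in\mathbb R^{m\times m}[\xi]$.*

Applying it to $Z(-\xi)$ and setting $Q(\xi):=S(-\xi)$ gives a factorisation $Z(\xi)=Q(-\xi)^\top Q(\xi)$ in which all roots of $\det Q$ have positive real part.

## Appendix II. Proofs

**Proof of Lemma 1.** Since $B^\top F=R_2$ is nonsingular, $B$ has rank $m$. Hence $\xi R_2R_1^{-1}=B^\top(\xi FR_1^{-1})$ tends to the invertible matrix $B^\top B$, and

$$
FR_2^{-1}=(\xi FR_1^{-1})(\xi R_2R_1^{-1})^{-1}\longrightarrow B(B^\top B)^{-1}\qquad(\xi\to\infty).
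$$

This constant is therefore the polynomial part of $FR_2^{-1}$. Thus $F\bmod R_2=F-B(B^\top B)^{-1}R_2=PF$. ∎

**Proof of Theorem 1.**

*Existence of $Q$.* Put $G:=R_2R_1^{-1}$. On the imaginary axis,

$$\Phi(-j\omega,j\omega)=R_1^*(G+G^*)R_1>0.$$

By App. I-D, $\Phi(-\xi,\xi)$ has a square factor $Q$ for which all roots of $\det Q$ have positive real part. Then $\det Q$ and $\det R_1$ have no common root, which gives the rank condition. On the imaginary axis, $(QR_1^{-1})^*(QR_1^{-1})=G+G^*\to0$ as $\omega\to\infty$, so $QR_1^{-1}$ is strictly proper.

Now let $Q$ be any matrix with the three stated properties. The numerator of (2) vanishes at $\zeta=-\eta$. Hence $\Psi_1$ is a symmetric polynomial matrix, and

$$
(\zeta+\eta)\Psi_1(\zeta,\eta)=R_1(\zeta)^\top R_2(\eta)+R_2(\zeta)^\top R_1(\eta)-Q(\zeta)^\top Q(\eta). \tag{4}
$$

*Conditions 1 and 2.* Let $w\in\mathfrak B_i$. Then $Q_{\Psi_i}(w)=Q_{\Psi_1}(w)$, and one of $R_1(\partial)w$, $R_2(\partial)w$ is zero. By (4) and the decay of $w$,

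$$
\frac{d}{dt}Q_{\Psi_i}(w)=-|Q(\partial)w|^2,\qquad Q_{\Psi_i}(w)(t)=\int_t^\infty|Q(\partial)w|^2\ge0. \tag{5}
$$

It remains to show that the space $\{w\in\mathfrak B_i: Q(\partial)w=0\}$ is zero. It is finite-dimensional and invariant under $\partial$. If it were nonzero, its complexification would contain some $e^{\lambda t}v$ with $v\ne0$, $\operatorname{Re}\lambda<0$ and $R_i(\lambda)v=Q(\lambda)v=0$.

For $i=1$ this contradicts the rank condition. For $i=2$ it gives $0=\Phi(-\lambda,\lambda)v=R_2(-\lambda)^\top R_1(\lambda)v$. Since $R_2(-\lambda)$ is invertible, $R_1(\lambda)v=0$, and we reach the same contradiction.

*Canonicity and the projection.* Multiply (4) on the right by $R_1(\eta)^{-1}$ and let $\eta\to\infty$ with $\zeta$ fixed. As $R_2R_1^{-1}$ and $QR_1^{-1}$ are strictly proper,

$$
\lim_{\eta\to\infty}\eta\,\Psi_1(\zeta,\eta)R_1(\eta)^{-1}=R_2(\zeta)^\top. \tag{6}
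$$

In particular, $\Psi_1(\zeta,\eta)R_1(\eta)^{-1}$ is strictly proper in $\eta$. So reduction modulo $R_1$ in $\eta$ leaves $\Psi_1$ unchanged, and by symmetry so does reduction in $\zeta$. Hence $\Psi_1$ is $R_1$-canonical, say $\Psi_1=X_1(\zeta)^\top KX_1(\eta)$ with $K=K^\top$.

Every vector is the state of some $w\in\mathfrak B_1$, so (5) gives $K\ge0$. Put $F:=K^{1/2}X_1$ and $B:=\lim_{\xi\to\infty}\xi FR_1^{-1}$. Then $\Psi_1=F(\zeta)^\top F(\eta)$, and (6) reads $R_2=B^\top F$. By Lemma 1, $F\bmod R_2=PF$. Therefore, for every smooth $w$,

$$
Q_{\Psi_2}(w)=|PF(\partial)w|^2\le|F(\partial)w|^2=Q_{\Psi_1}(w). \tag{7}
$$

*Condition 3.* Consider a switch from mode $k$ to mode $\ell$ at time $t$. Since $\Psi_\ell$ is $R_\ell$-canonical, $Q_{\Psi_\ell}(w)$ is a function of $X_\ell(\partial)w$. By (1) it is continuous at $t$, and so

$$
Q_{\Psi_\ell}(w)(t^+)=Q_{\Psi_\ell}(w)(t^-)\le Q_{\Psi_k}(w)(t^-). \tag{8}
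$$

For $k=1$ the inequality is (7). For $k=2$ it is an equality, because the two forms agree on $\mathfrak B_2$. ∎

**Proof of Corollary 1.** The proof of Lemma 1 shows that $\xi R_2R_1^{-1}\to B^\top B>0$. Taking inverses gives $H=(B^\top B)^{-1}$, and taking determinants gives $n_1-n_2=m$. Next,

$$\Psi_1-\Psi_2=F(\zeta)^\top(I-P)F(\eta)=R_2(\zeta)^\top HR_2(\eta),$$

which is (3). The statements about switches follow from (3) and (8). ∎

**Proof of Proposition 1.** Let $w$ be a trajectory with switching signal $s$. Since both modes are Hurwitz, we may assume that there are infinitely many switches in $[0,\infty)$. Between switches, put

$$x:=X_1(\partial)w,\qquad x_2:=X_2(\partial)w,\qquad y:=R_2(\partial)w.$$

In both modes the value of the MLF is $V=Q_{\Psi_1}(w)=x^\top Kx$. By (5) and condition 2, $K>0$. As $V$ is nonincreasing, $x$ is bounded on $[0,\infty)$ and $V$ tends to a limit $c\ge0$. Suppose that $c>0$.

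Fix $\tau>0$. By condition 2 and analyticity, $v\mapsto\int_0^\tau|Q(\partial)v|^2$ is positive definite on $\mathfrak B_1$. It therefore dominates $\delta\,Q_{\Psi_1}(v)(0)$ for some $\delta>0$. Each stay in mode 1 of length at least $\tau$ then lowers $V$ by at least $\delta c$, so only finitely many such stays occur. Since $\tau$ is arbitrary, the lengths of the stays in mode 1 tend to zero.

In mode 2 we have $y=0$. Since $R_2R_1^{-1}$ is strictly proper, $y$ is a fixed linear function of $x$, so by (1) it is still zero on entering mode 1. In mode 1, $\dot y$ is a linear function of $x$ and is thus bounded. It follows that $y\to0$.

By (1), $x_2$ is continuous at every switch. Between switches it satisfies $\dot x_2=Ax_2+Ey$, where $\xi X_2=AX_2+ER_2$ and $A$ is Hurwitz. Hence $x_2\to0$. Since $Q_{\Psi_2}(w)$ is a quadratic function of $x_2$, formula (3) gives $V=Q_{\Psi_2}(w)+y^\top Hy\to0$, a contradiction.

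Thus $c=0$ and $x\to0$. In mode $i$, $w=(I\bmod R_i)(\partial)w$ is a linear function of $x$, so $w\to0$. ∎

## References

[1] J. C. Mayo-Maldonado, P. Rapisarda and P. Rocha, "Stability of switched linear differential systems," *IEEE Trans. Automat. Control*, vol. 59, no. 8, pp. 2038–2051, 2014; arXiv:1303.0308.

[2] P. Rocha, J. C. Willems, P. Rapisarda and D. Napp, "On the stability of switched behavioral systems," *Proc. IEEE Conf. Decision and Control*, pp. 1534–1538, 2011.

[3] J. C. Mayo-Maldonado and P. Rapisarda, "On positive-realness and Lyapunov functions for switched linear differential systems," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[4] K. M. Gerritsen, A. J. van der Schaft and W. P. M. H. Heemels, "On switched Hamiltonian systems," *Proc. 15th Int. Symp. Mathematical Theory of Networks and Systems*, 2002.

[5] M. K. Çamlıbel, W. P. M. H. Heemels, A. J. van der Schaft and J. M. Schumacher, "Switched networks and complementarity," *IEEE Trans. Circuits Syst. I*, vol. 50, no. 8, pp. 1036–1046, 2003.

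[6] R. Peeters and P. Rapisarda, "A two-variable approach to solve the polynomial Lyapunov equation," *Systems Control Lett.*, vol. 42, pp. 117–126, 2001.

[7] J. C. Willems and H. L. Trentelman, "On quadratic differential forms," *SIAM J. Control Optim.*, vol. 36, pp. 1703–1749, 1998.

[8] B. D. O. Anderson and S. Vongpanitlerd, *Network Analysis and Synthesis*. Prentice-Hall, 1973.

[9] J. W. Polderman and J. C. Willems, *Introduction to Mathematical Systems Theory: A Behavioral Approach*. Springer, 1998.

[10] P. Rapisarda and J. C. Willems, "State maps for linear systems," *SIAM J. Control Optim.*, vol. 35, pp. 1053–1091, 1997.

[11] F. M. Callier, "On polynomial matrix spectral factorization by symmetric extraction," *IEEE Trans. Automat. Control*, vol. 30, pp. 453–464, 1985.
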